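\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{Universality and Optimal Width of Max-Pooled\\ Group Convolutional Neural Networks}
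\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the depth-2 group convolutional neural network (GCNN) that consists of a convolution, an activation, max pooling over a compact group $H$, and a linear readout. With average pooling or no pooling, universality is inherited from fully-connected networks. Max pooling breaks this reduction, and existing guarantees rely on additional nonlinear layers. We show that none is needed. For every representation on a Hilbert space, the max-pooled GCNN is \emph{$cc$-universal} if $H$ is finite or abelian, and it is \emph{universal in probability} for every compact $H$. We then determine the price of max pooling. For the ReLU CNN on periodic images of any fixed size, the number of filters needed to approximate invariant Lipschitz functions uniformly within $\eps$ is $\exp(\eps^{-1+o(1)})$, although polynomially many suffice with average pooling. For permutations of $m\ge3$ numbers, it is $\exp(\Theta(1/\eps))$. The lower bounds allow arbitrary weights, and they hold for the $\ell^1$-norm, which two average-pooled filters compute exactly. The proofs rest on support and stability theorems for the Radon-type transform that a max-pooled layer defines on the orbit space.
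\end{abstract}

\section{Introduction}

Group convolutional neural networks (GCNNs) build a symmetry into a model through two operations: convolution, which is equivariant, and pooling, which makes the features invariant under a subgroup \cite{CohenWelling}. Sonoda, Ishikawa and Ikeda \cite{Sonoda} formulated the convolution layer for an arbitrary group representation, and proved by ridgelet analysis that depth-2 GCNNs without pooling are universal. Average pooling is linear, so it preserves universality and approximation rates \cite{Yarotsky,Ravanbakhsh}. For \emph{max pooling}, the standard choice in CNNs, no such general theory has been available.

In this study, we prove the universality of max-pooled depth-2 GCNNs, and we find the optimal number of filters for images and for sets. We first describe the model.

\paragraph{A Typical Pooling Layer for Images.}
For a periodic image $x\in\RR^{m_1\times m_2}$ with $m_1,m_2\ge2$, a CNN with $n$ filters and global max pooling computes
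\begin{align}\label{eq:cnn}
F_n(x)=\sum_{\ell=1}^n c^\ell\max_{i,j}\ \sigma\Big(\sum_{p,q}a^\ell_{pq}\,x_{i+p,j+q}-b^\ell\Big).
\end{align}
The same sequence of layers is a standard text classifier \cite{Kim}. As in \cite{Sonoda}, the filters may have full support. The function $F_n$ is invariant under shifts. We ask whether it can approximate every continuous shift-invariant function, and how large $n$ must be.

\paragraph{The Max Filter $M_a$.}
Let a compact group $H$ act orthogonally on a Hilbert space. For nondecreasing $\sigma$, a max-pooled neuron equals $\sigma(M_a(x)-b)$, where
\begin{align}
M_a(x):=\max_{h\in H}\iprod{hx,a}
\end{align}
is the \emph{max filter} of \cite{Cahill}. By duality, universality means that an invariant measure is determined by the distributions of the individual max filters. For the trivial group, this is the injectivity of the Radon transform, which underlies ridgelet analysis. In general, hyperplanes are replaced by the level sets of $M_a$, which have edges and corners, and which are curved when $H$ is infinite.

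\paragraph{Challenges and Contributions.}
The proof in \cite{Sonoda} evaluates a GCNN at the identity, where it becomes a fully-connected network (FNN). After max pooling there is no such FNN, since the maximum does not commute with the sum over filters. Max filters separate orbits \cite{Cahill}, but the networks \eqref{eq:cnn} are not closed under products or maxima, so the Stone--Weierstrass theorem does not apply either. Our contributions are as follows.
\begin{enumerate}
\item \emph{Universality} (Theorem~\ref{thm:univ}). Max-pooled depth-2 GCNNs are $cc$-universal for all finite and all compact abelian pooling groups, and universal in probability for all compact ones.
\item \emph{Optimal width} (Theorem~\ref{thm:rate}). For every compact abelian group, $\exp(\eps^{-1+o(1)})$ ReLU filters suffice for Lipschitz targets in finite dimension. A geometric condition, met by images, sets and spherical signals, forces $\exp(c/\eps)$ filters.
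\end{enumerate}
In particular, the least $n$ for which the ReLU network \eqref{eq:cnn} approximates $\sum_{i,j}|x_{ij}|$ within $\eps$ on the unit ball satisfies
\begin{align}\label{eq:headline}
\exp(c\,\eps^{-1})\le n\le\exp(\eps^{-1-o(1)}),\qquad\eps\to0.
\end{align}
With average pooling, two filters represent this function exactly. One question remains open: for infinite non-abelian $H$, we obtain uniform approximation only on compact sets where the orbit type is locally constant.

\section{Notation and Basic Terminologies}

\paragraph{Notation.}
We write $|x|$ for the Hilbert norm, $B$ for the closed unit ball, $t_+=\max\{t,0\}$ for ReLU, and $\|\mu\|$ for the total variation of a measure. The norm $\|f\|_{C^p}$ is the largest supremum norm of a derivative of order at most $p$. Positive constants $c,C$ may change from line to line and may depend on the representation.

\subsection{Group Representation}\label{sec:rep}
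Let $T$ be a continuous representation of a topological group $G$ on a real Hilbert space $\calX$, and let $H\le G$ be a compact subgroup. We write $hx=T_h[x]$ and assume that $H$ acts orthogonally. This loses nothing, because averaging the inner product over $H$ does not change the continuous linear functionals.

Two points have the same \emph{orbit type} if their stabilizers in $H$ are conjugate. We call a compact set \emph{tame} if it is a finite union of compact sets, each consisting of points of one orbit type. We use the following facts \cite{Bredon}. The union of the finite-dimensional $H$-invariant subspaces is dense in $\calX$ (Peter--Weyl). In finite dimension, the orbits are compact analytic submanifolds, and the orbit types partition $\calX$ into finitely many locally closed sets.

\subsection{Polynomial Approximation}
We refer to \cite{DeVoreLorentz} for background. By \emph{Jackson's theorem}, a $1$-Lipschitz function on the unit ball of $\RR^d$ is within $C/N$ of a polynomial of degree $N$. By \emph{Bernstein's theorem}, every polynomial of degree at most $N$ differs from $|t|$ by at least $c/N$ somewhere on $[-1,1]$.

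\subsection{Universality}
A family of networks is \emph{$cc$-universal} for a class of functions if it approximates each of them uniformly on every compact set. It is \emph{universal in probability} if it approximates each of them in probability under every Radon probability measure.

\section{Pooled Functions on Abstract Hilbert Space $\calX$}

\subsection{Equivariant Functions $f:\calX\to C(G/H)$}
Following \cite{Sonoda}, the \emph{$(G,T)$-convolution} is $(a*_Tx)(g):=\iprod{T_{g^{-1}}[x],a}$. Pooling over the cosets of $H$ turns a feature map on $G$ into one on $G/H$, which leads to the following targets.

\begin{dfn}
Let $C_{equi}(\calX;C(G/H))$ be the set of maps $f:\calX\to\RR^G$ such that $f_e(x):=f(x)(e)$ is continuous and
\[
f(T_g[x])(g')=f(x)(g^{-1}g'),\qquad f(x)(gh)=f(x)(g)\qquad(g,g'\in G,\ h\in H).
\]
\end{dfn}
For such a map, $f_e$ is $H$-invariant and
\begin{align}\label{eq:lift}
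f(x)(g)=f_e(T_{g^{-1}}[x]).
\end{align}
The case $H=\{e\}$ is the setting of \cite{Sonoda}, and the case $H=G$ is global pooling.

\subsection{Aligned Pairs}
Our lower bounds come from pairs of inputs that every filter can match simultaneously.

\begin{dfn}
A pair $x_1,x_2\in\calX$ is \emph{aligned} if the functions $a\mapsto M_a(x_1)$ and $a\mapsto M_a(x_2)$ are nonnegative and linearly independent, and
\begin{align}\label{eq:aligned}
M_a(ux_1+vx_2)=uM_a(x_1)+vM_a(x_2)\qquad(a\in\calX,\ u,v\ge0).
\end{align}
A function $F$ on $B$ is \emph{folded} along this pair if, for $u,v\ge0$ with $ux_1+vx_2\in B$, the value $F(ux_1+vx_2)$ is a nonzero multiple of $|u-v|$ plus an affine function of $(u,v)$.
\end{dfn}
By linear independence, there are filters $a,a'$ and scalars $\alpha,\alpha'$ such that $\alpha M_a+\alpha'M_{a'}$ equals $u-v$ at $ux_1+vx_2$. Hence
\begin{align}\label{eq:fold}
|\alpha M_a+\alpha'M_{a'}|
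\end{align}
is an invariant Lipschitz function folded along the pair. A pair that is aligned in a subrepresentation is aligned in $\calX$.

\section{Main Results}

\subsection{Max-Pooled $(G,T)$-Convolutional Neural Network}
\begin{dfn}
Let $\sigma:\RR\to\RR$ be continuous and nondecreasing. A \emph{max-pooled GCNN with $n$ filters} is a map
\begin{align}
f_n(x)(g):=\sum_{i=1}^nc_i\max_{h\in H}\sigma\big((a_i*_Tx)(gh)-b_i\big),\qquad(a_i,b_i,c_i)\in\calX\times\RR\times\RR.
\end{align}
\end{dfn}
It satisfies $f_n(x)(g)=F_n(T_{g^{-1}}[x])$, where
\begin{align}\label{eq:net}
F_n(x):=\sum_{i=1}^nc_i\,\sigma(M_{a_i}(x)-b_i).
\end{align}

\subsection{Universality of Max-Pooled GCNNs}
\begin{thm}[Main Theorem 1/2]\label{thm:univ}
Let $\sigma$ be continuous, nondecreasing and not a polynomial. Let $f\in C_{equi}(\calX;C(G/H))$ and $\eps>0$.
\begin{itemize}
\item[(a)] If $H$ is finite or abelian, then for all compact sets $K\subset\calX$ and $L\subset G$, some max-pooled GCNN satisfies
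\[
\sup_{x\in K}\sup_{g\in L}|f(x)(g)-f_n(x)(g)|<\eps.
\]
\item[(b)] For every compact $H$ and every Radon probability measure $\PP$ on $\calX\times G$, some max-pooled GCNN satisfies $\PP\big(|f(x)(g)-f_n(x)(g)|>\eps\big)<\eps$.
\item[(c)] For every compact $H$, if $\dim\calX<\infty$ and $K\subset\calX$ is tame, then some network \eqref{eq:net} satisfies $\sup_K|f_e-F_n|<\eps$.
\end{itemize}
\end{thm}
Appendix~\ref{sec:proof.univ} contains the proof. Part (a) implies a Cram\'er--Wold theorem for orbit spaces: if $H$ is finite or abelian, a compactly supported invariant probability measure is determined by the one-dimensional laws of the max filters.

\subsection{Optimal Width}
Now let $d=\dim\calX<\infty$ and $\sigma(t)=t_+$. Let $\lip_H$ be the set of $H$-invariant $1$-Lipschitz functions $F:B\to[-1,1]$. Put
\[
E_n(F):=\inf_{F_n}\sup_B|F-F_n|,\qquad E_n:=\sup_{F\in\lip_H}E_n(F).
\]
The infimum runs over all networks \eqref{eq:net}, with no restriction on the parameters.

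\begin{thm}[Main Theorem 2/2]\label{thm:rate}
The following hold for all $n\ge2$.
\begin{itemize}
\item[(a)] If $H$ is compact abelian, then $E_n\le C_\beta(\log n)^{-\beta}$ for every $\beta<1$.
\item[(b)] If $H$ acts as a finite group generated by reflections, then $E_n\le C/\log n$.
\item[(c)] If $F$ is folded along an aligned pair, then $E_n(F)\ge c_F/\log n$. In particular, $E_n\ge c/\log n$ whenever an aligned pair exists.
\end{itemize}
\end{thm}
Appendices~\ref{sec:proof.abelian}--\ref{sec:proof.lower} contain the proof.

For comparison, FNNs with $n$ ReLU neurons approximate Lipschitz functions with error $O(n^{-1/d})$ \cite{YangZhou}. Averaging over $H$ gives the same bound for average-pooled GCNNs with $n$ filters. Thus Theorem~\ref{thm:rate} separates the two pooling operations exponentially in a fixed dimension. It also separates depths, since two max-pooled filters followed by one more ReLU layer compute \eqref{eq:fold} exactly on $B$.

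\section{Examples}

\subsection{Finite Periodic Convolution Layer}
\begin{ex}
Let $G=H=\ZZ_{m_1}\times\ZZ_{m_2}$ act on $\RR^{m_1\times m_2}$ by shifts, with $m_1,m_2\ge2$. By Theorem~\ref{thm:univ}(a), the networks \eqref{eq:cnn} are $cc$-universal. Put $p=\delta_0-\delta_1$, and consider the striped images $x_1(i,j)=p(i)$ and $x_2(i,j)=p(j)$. Each is moved by only one factor of $H$, which gives \eqref{eq:aligned}. Their orbits have mean zero and are mutually orthogonal, so the pair is aligned. Moreover,
\[
\|ux_1+vx_2\|_{\ell^1}=2|u-v|+2(m_2-1)u+2(m_1-1)v\qquad(u,v\ge0).
\]
Theorem~\ref{thm:rate}(a),(c) now give \eqref{eq:headline} and $E_n=(\log n)^{-1+o(1)}$. The same holds for multi-channel images.
\end{ex}

\subsection{Permutation Invariant Maps on a Finite Set}
\begin{ex}\label{ex:sets}
Let $G=H=\mathrm S_m$ act on $\RR^m$, with $m\ge3$. This is a reflection group, and $M_a(x)$ is the inner product of the decreasing rearrangements of $a$ and $x$. The vectors $x_1=(m-1,-1,\dots,-1)$ and $x_2=(1,\dots,1,1-m)$ are decreasing, with
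\[
M_a(x_1)=m\max_ia_i-\sum_ia_i,\qquad M_a(x_2)=\sum_ia_i-m\min_ia_i.
\]
So they are aligned, and $\|ux_1+vx_2\|_{\ell^1}=(m-2)|u-v|+m(u+v)$. Hence $E_n\asymp1/\log n$, and the $\ell^1$-norm requires $\exp(\Theta(1/\eps))$ filters.
\end{ex}

\subsection{Continuous Periodic Convolution Layer}
\begin{ex}
Let $G=H$ be a torus acting on $L^2(H)$ by translations. Theorem~\ref{thm:univ}(a) gives $cc$-universality on this infinite-dimensional space. For the two-dimensional torus, $\cos\theta_1$ and $\cos\theta_2$ are aligned. Thus $E_n=(\log n)^{-1+o(1)}$ on every finite-dimensional invariant subspace that contains them.
\end{ex}

\subsection{Rotation and Euclidean Groups}
\begin{ex}
Let $G=\RR^k\rtimes H$ act on $L^2(\RR^k)$, with $H\le\mathrm O(k)$ closed. Theorem~\ref{thm:univ}(a) covers pooling over $\mathrm{SO}(2)$ and over every finite point group, and (b) covers $\mathrm{SO}(k)$ and $\mathrm O(k)$.

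For spherical signals with $H=\mathrm{SO}(3)$, the harmonics of degree two form the space of traceless symmetric matrices. There $M_a(x)$ is the inner product of the sorted spectra, so Example~\ref{ex:sets} supplies an aligned pair of diagonal matrices. The lower bound therefore holds for every bandwidth at least two.
\end{ex}

\section{Discussion}

\subsection{Related Works on Pooled GCNNs}
\paragraph{Average Pooling or No Pooling.}
Universality is proved in \cite{Yarotsky,Ravanbakhsh,Sonoda}, and rates for average-pooled networks on Barron classes are given in \cite{YangZhu}. The ridgelet transform has recently been extended to infinite-dimensional inputs \cite{Sonoda26}. These results concern linear superpositions of ridge functions.

\paragraph{Max Filters.}
Cahill, Iverson, Mixon and Packer \cite{Cahill} proved that $2d$ generic max filters separate the orbits of a finite group. This gives universality when an FNN follows the pooling layer, and Siegel et al.\ \cite{Siegel} obtained polynomial rates for such models. Reflection groups are treated in \cite{MixonPacker}. Closest to our question, Cahill, Iverson, Mixon and Willey \cite{CIMW} approximate positively homogeneous invariants by linear combinations of max filters, in Lipschitz norm and for several special groups.

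For point clouds, Chen et al.\ \cite{Chen} proved the universality of a single layer built from squared Wasserstein distances. They also use a dot-product version, which is a max filter for $\mathrm S_m$. Its universality follows from Theorem~\ref{thm:univ}(a). To our knowledge, neither universality for general groups nor the optimal width was known for the networks \eqref{eq:net}. The opposite problem, simulating a maximum by ReLU layers, is studied in \cite{Safran}.

\paragraph{Sources of the Methods.}
Recovering moments by tilting a hyperplane near the edge of a support goes back to Strichartz \cite{Strichartz}. We combine it with an induction over stabilizers. The argument for compact groups is a local support theorem in the spirit of Boman and Quinto \cite{BomanQuinto}, and its iteration is familiar from analytic microlocal analysis \cite{Sjostrand}. The abelian upper bound is a quantitative form of Wiener's Tauberian argument on the multiplicative group of filters. The lower bound reflects the instability of limited-angle tomography \cite{Natterer}. To allow arbitrary weights, it uses the uncertainty principle of Donoho and Stark \cite{DonohoStark}.

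\subsection{Review of Assumptions}
\paragraph{Group $H$.}
We expect $cc$-universality for every compact $H$, but we have not proved it for groups such as $\mathrm O(2)$ and $\mathrm{SO}(3)$. Near an input with extra symmetry, the level sets of $M_a$ are both curved and non-smooth, and our local arguments treat only one of these features at a time. We also give no upper rate for general non-abelian finite groups.

\paragraph{Rates.}
Theorem~\ref{thm:rate} concerns ReLU, the uniform norm and a fixed dimension. For images, the lower bound is witnessed on a two-dimensional set of inputs, so it does not exclude better average-case rates. We do not know whether $\beta=1$ is allowed in part (a).

\paragraph{Network Architecture.}
The filters are arbitrary vectors in $\calX$, and the pooling regions are cosets of a subgroup. Filters of small support and other pooling windows are not covered.

\appendix
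\section{Proofs}

\subsection{Theorem~\ref{thm:univ}}\label{sec:proof.univ}

The abelian case uses Theorem~\ref{thm:rate}(a), whose proof is independent of this subsection.

\paragraph{Step 1 (Finite dimension).}
By \eqref{eq:lift}, it suffices to approximate $F=f_e$ by networks \eqref{eq:net}, either on a compact set or in probability under a Radon measure on $\calX$.

Let $K\subset\calX$ be compact. By Peter--Weyl and the continuity of $F$, there is a finite-dimensional invariant subspace $V$ whose orthogonal projection $\Pi$ makes $\sup_K|F-F\circ\Pi|$ as small as desired. For $a\in V$ we have $M_a=M_a\circ\Pi$. For (b), we apply this to a compact set of probability close to one. We may thus assume that $\calX=V$ is finite-dimensional and that $H$ is a closed subgroup of $\mathrm O(V)$.

By inner regularity on each orbit type, a probability measure on $V$ gives mass arbitrarily close to one to some tame set. So (b) follows from (c). Replacing $K$ by $HK$, we may assume that $K$ is invariant.

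\paragraph{Step 2 (Null measures).}
We recall the argument of \cite{Leshno}. On a compact interval, the closed span of the functions $\sigma(wt-b)$ with $w\ge0$ contains $(\sigma*\zeta)(wt-b)$ for $\zeta\in C_c^\infty(\RR)$. Taking right derivatives at $w=0$, it contains $t^j(\sigma*\zeta)^{(j)}(-b)$. As $\sigma$ is not a polynomial, it contains all polynomials, and hence all continuous functions. Since $M_{wa}=wM_a$ for $w\ge0$, every $\varphi\circ M_a$ with $\varphi\in C(\RR)$ is a uniform limit of networks on $K$. In particular, ReLU neurons are such limits. Invariant Lipschitz functions are dense among invariant continuous ones, so the abelian case of (a) follows from Theorem~\ref{thm:rate}(a) by scaling.

Call a compactly supported invariant signed measure $\mu$ \emph{null} if
\begin{align}\label{eq:null}
\int\varphi(M_a(x))\dd\mu(x)=0\qquad(a\in V,\ \varphi\in C(\RR)).
\end{align}
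By the Hahn--Banach theorem and averaging over $H$, it remains to show that a null measure supported in $K$ is zero. A null measure has total mass zero, so a nonzero one is not supported in $\{0\}$. After scaling, we may therefore assume for a contradiction that
\[
\supp\mu\subset B,\qquad x_0\in\supp\mu,\qquad|x_0|=1.
\]
Let $H_0$ be the stabilizer of $x_0$.

\paragraph{Step 3 (Finite groups).}
We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Write $x=sx_0+w$ with $w\in W:=x_0^\perp$, and let $M^0_v$ be the max filters for the action of $H_0$ on $W$. For small $\eta>0$, the cap $U=\{x\in B:s>1-2\eta\}$ is disjoint from $hU$ for all $h\notin H_0$.

Let $\varphi$ be smooth and zero on $(-\infty,1-\eta]$. Let $a=x_0+tv$ with $v\in W$, $|v|\le1$ and $0\le t\le\eta$. On $B\setminus U$ we have $\iprod{x,a}\le1-\eta$. Hence $\varphi\circ M_a$ vanishes on $B\setminus HU$, and on $U$ only elements of $H_0$ can contribute to it. Thus \eqref{eq:null} and the invariance of $\mu$ give
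\[
\int_U\varphi\big(s+tM^0_v(w)\big)\dd\mu=0.
\]
Differentiate $j$ times at $t=0$. Every smooth $\psi$ that vanishes on $(-\infty,1-\eta]$ is the $j$-th derivative of such a $\varphi$. Therefore
\[
\int\psi(s)M^0_v(w)^j\dd\mu=0\qquad(j\ge0),
\]
and this extends to all $v\in W$ by homogeneity. By the Weierstrass theorem, the image of $\psi(s)\mu$ under $x\mapsto w$ is a null measure for $(W,H_0)$. It vanishes by induction. Since $\psi$ is arbitrary, $\mu=0$ on $\{s>1-\eta\}$, a contradiction. This completes (a).

\paragraph{Step 4 (Compact groups: analytic coordinates).}
Let $K$ be tame. Then all points of $K$ near $Hx_0$ have the orbit type of $x_0$. Let $E$ be the space of $H_0$-fixed vectors orthogonal to the tangent space of $Hx_0$ at $x_0$. It contains $x_0$.

For small $\eta>0$, a point $x\in K$ with $\dist(x,Hx_0)<\eta$ has a unique nearest point $hx_0$ on the orbit. The vector $x'=h^{-1}x$ is normal to the orbit at $x_0$, and its stabilizer lies in $H_0$. This stabilizer is conjugate to $H_0$, so it has the same dimension and number of components, and it equals $H_0$. Thus $x'\in E$, and $x'$ does not depend on the choice of $h$. Let $\nu$ be the image under $x\mapsto x'$ of the restriction of $\mu$ to this tube. It is carried by $U=\{x\in E\cap B:|x-x_0|<\eta\}$. An invariant measure is determined by its integrals of invariant functions, so $x_0\in\supp\nu$.

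For $x,a\in E$, the function $hH_0\mapsto\iprod{hx,a}$ is analytic on $H/H_0$. At $x=a=x_0$ it equals $1-|hx_0-x_0|^2/2$, which has a unique maximum, and this maximum is nondegenerate. By the implicit function theorem,
\[
\psi(x,\alpha):=M_{x_0+\alpha}(x)-\iprod{x_0,x_0+\alpha}
\]
is analytic near $(x_0,0)\in E\times E$. When $\alpha=0$ or $x=x_0$, the maximizer is the coset $H_0$. With $y(x,\alpha):=\nabla_\alpha\psi(x,\alpha)$, this gives
\[
\psi(x,0)=\iprod{x,x_0}-1,\qquad y(x,0)=x-x_0,\qquad y(x_0,\alpha)=0.
\]
So $(y,\alpha)$ are holomorphic coordinates near $(x_0,0)$ in the complexification. Put $\Delta(t)=\{|y|_\infty<t,\ |\alpha|_\infty<t\}$. Fix $\rho_0>0$ such that the coordinates and $\psi$ are holomorphic near the closure of $\Delta(2\rho_0)$. For small $\eta$, for $x\in U$ and for complex $\alpha$ with $|\alpha|_\infty\le\rho_0$, we have
\begin{align}\label{eq:growth}
|y(x,\alpha)|_\infty\le C_0\eta<\rho_0,\qquad\re\psi(x,\alpha)\le C_0\eta|\alpha|_\infty,
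\end{align}
where $C_0$ is independent of $\eta$.

\paragraph{Step 5 (Compact groups: inserting an amplitude).}
For $z>0$ and holomorphic $u(y,\alpha)$, put
\[
I[u](\alpha):=\int_Ue^{z\psi(x,\alpha)}u(y(x,\alpha),\alpha)\dd\nu(x).
\]
For $x\in B$ outside the tube and real $\alpha$, we have $M_{x_0+\alpha}(x)-\iprod{x_0,x_0+\alpha}\le-\eta^2/2+2|\alpha|$. So \eqref{eq:null} gives $|I[1]|\le\|\mu\|e^{-z\eta^2/4}$ for real $|\alpha|\le\eta^2/8$. Also $I[1]$ is holomorphic and bounded by $\|\mu\|e^{Cz}$ for $|\alpha|_\infty<\rho_0$. The two-constants theorem, applied in each variable, yields $\rho\in(0,\rho_0)$ independent of $z$ such that
\[
|I[1](\alpha)|\le\|\mu\|e^{-z\eta^2/8}\qquad\text{for complex }|\alpha|_\infty\le\rho.
\]

We extend this decay to all amplitudes. For $0\le t\le\rho$, let $A(t)$ be the supremum of $|I[u](\alpha)|$ over $|\alpha|_\infty\le t$ and over holomorphic $u$ with $|u|\le1$ on $\Delta(2\rho_0-t)$. Setting the variables $y_j$ to zero one at a time, we write
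\[
u=u(0,\alpha)+\sum_jy_ju_j,
\]
where $|u_j|\le2/\rho_0$ by the maximum principle. Let $D_j$ be the derivative in $\alpha_j$ at fixed $x$. In the coordinates $(y,\alpha)$, it is a vector field with bounded holomorphic coefficients. We have
\[
I[y_ju_j]=z^{-1}\big(\partial_{\alpha_j}I[u_j]-I[D_ju_j]\big).
\]
Cauchy's estimates for the two terms give, with $C_1$ independent of $\eta$,
\[
A(t)\le\|\mu\|e^{-z\eta^2/8}+\frac{C_1}{z\delta}A(t+\delta)\qquad(t+\delta\le\rho).
\]
Take $\delta=eC_1/z$ and iterate $\lfloor\rho/\delta\rfloor$ times. By \eqref{eq:growth}, $A(t)\le\|\mu\|e^{C_0\eta\rho z}$ for $t\le\rho$. Hence
\[
A(0)\le2\|\mu\|e^{-z\eta^2/8}+e\|\mu\|\exp\Big(-\rho z\Big(\frac1{eC_1}-C_0\eta\Big)\Big).
\]
We choose $\eta<1/(2eC_0C_1)$ from the outset, so that $A(0)\le Ce^{-cz}$.

\paragraph{Step 6 (Compact groups: conclusion).}
Put $\tau(x)=1-\iprod{x,x_0}$. Step 5 shows that $|\int e^{-z\tau}Q\dd\nu|\le C_Qe^{-cz}$ for every polynomial $Q$ and all $z>0$, with $c$ independent of $Q$. Choose $t\in(0,c)$ with $|\nu|(\tau=t)=0$. As in Phragm\'en's inversion formula,
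\[
\Big|\int\big(1-\exp(-e^{z(t-\tau)})\big)Q\dd\nu\Big|\le C_Q\sum_{k\ge1}\frac{e^{kz(t-c)}}{k!}\longrightarrow0\qquad(z\to\infty).
\]
By dominated convergence, $\int_{\tau<t}Q\dd\nu=0$ for all $Q$. So $\nu$ vanishes near $x_0$, a contradiction. This proves (c). \qed

\subsection{Theorem~\ref{thm:rate}(a)}\label{sec:proof.abelian}

For an abelian group, a filter multiplies the Fourier coefficients of the input. In logarithmic coordinates, the max-pooled layer therefore becomes a convolution operator. We control its inverse by a quantity that is additive under convolution.

\paragraph{Additional Notation.}
Fix integers $r,N\ge1$, and write $\Sigma u=u_1+\dots+u_r$ and $\one=(1,\dots,1)$. For a complex measure $\lambda$ on $(-\infty,0]^r$ with $\|\lambda\|\le1$, put $\widehat\lambda(t)=\int e^{it\cdot u}\dd\lambda(u)$ and
\[
D(\lambda):=\int_{\RR^r}\log\frac1{|\widehat\lambda(t)|}\,\pi_N(t)\dd t\in[0,\infty],\qquad\pi_N(t):=\prod_j\frac N{\pi(N^2+t_j^2)}.
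\]
For $\ell\ge1$, call $w$ \emph{$\ell$-admissible} if it is holomorphic near $\{|\im u|_\infty\le1/2\}$ and
\[
\int_{\RR^r}e^{-N\Sigma u}|w(u+iv)|\dd u\le e^{N\ell}\qquad(|v|_\infty\le1/2).
\]

\begin{lem}\label{lem:poisson}
If $w$ is $\ell$-admissible and $D(\lambda)\ge2\cdot130^rN\ell^{2r+1}$, then $|\int w\dd\lambda|\le2^re^{-N\ell}$.
\end{lem}
\begin{proof}
The function $Z(s)=\int e^{s\cdot u}\dd\lambda(u)$ is holomorphic for $\re s_j>0$, bounded by one, and continuous up to the boundary. Apply the Poisson inequality for $\log|Z|$ in each variable. Since $\pi_N(t'-t)\ge\pi_N(t')/\prod_j2(1+t_j^2/N^2)$, we get
\[
\log|Z(N\one+it)|\le-\frac{D(\lambda)}{\prod_j2(1+t_j^2/N^2)}\le-2N\ell\qquad(|t|_1\le8N\ell).
\]
A contour shift gives $e^{-N\Sigma u}w(u)=\int g(t)e^{it\cdot u}\dd t$ with $|g(t)|\le(2\pi)^{-r}e^{N\ell-|t|_1/2}$. Hence $\int w\dd\lambda=\int g(t)Z(N\one+it)\dd t$. Both for $|t|_1\le8N\ell$ and for $|t|_1>8N\ell$, the integrand has modulus at most $(2\pi)^{-r}e^{-N\ell-|t|_1/4}$. Integrating this bound proves the lemma.
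\end{proof}

Let $Y=\KK_1\times\dots\times\KK_r$ with $r\le d$ and $\KK_j\in\{\RR,\CC\}$, with coordinatewise multiplication. Let $\TT=\{\theta\in Y:|\theta_j|=1\text{ for all }j\}$, with Haar probability measure $\mathrm d\theta$. Let $\Gamma\le\TT$ be a closed subgroup such that
\[
\mm(y):=\max_{\gamma\in\Gamma}\re\sum_j\gamma_jy_j\ge c|y|.
\]

\begin{prop}[Stability]\label{prop:stab}
For each integer $p\ge1$, there are $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $\delta=\exp(-N(\log N)^{2d+2})$. Let $\nu$ be a complex measure on $\{|y|_\infty\le1\}$ with $\|\nu\|\le1$ and
\begin{align}\label{eq:data}
\Big|\int\varphi(\mm(ay))\dd\nu(y)\Big|\le\delta\|\varphi\|_{C^4}(1+|a|)^2\qquad\big(a\in Y,\ \varphi\in C_c^\infty((-2d,2d))\big).
\end{align}
Then $|\int f\dd\nu|\le CN^{-p}\|f\|_{C^p}$ for every $\Gamma$-invariant $f\in C^p(Y)$.
\end{prop}

\begin{proof}
\textbf{Step 1 (Coordinates).}
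Let $P_j$ be the operator that sets $y_j=0$ in a function. Expanding $f=\prod_j(P_j+(1-P_j))f$ gives $2^r$ invariant terms. Each depends on a subset of the coordinates and vanishes when any coordinate in that subset is zero. The constant term is controlled by \eqref{eq:data} with $a=0$. The hypotheses pass to a subset of coordinates, by projecting $\nu$ and $\Gamma$ and putting the other $a_j$ equal to zero. We may thus assume that $r\ge1$, that $\|f\|_{C^p}\le1$, and that $f$ vanishes whenever some $y_j=0$.

Away from these hyperplanes, write $y_j=e^{u_j}\theta_j$. The characters of $\TT$ are $\theta^k$, with $k_j\in\ZZ$ if $\KK_j=\CC$ and $k_j\in\{0,1\}$ if $\KK_j=\RR$. Fix $k$ with $|k|_\infty\le N$ and $\theta^k=1$ on $\Gamma$. All estimates below are uniform in $k$. Put $\kappa=1/(2r)$, and let $\lambda_k$ be the image of $\theta^ke^{\kappa\Sigma u}\nu$ under $y\mapsto u$, with the hyperplanes omitted. Then $\|\lambda_k\|\le1$.

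\medskip\noindent\textbf{Step 2 (A convolution equation).}
Let $z=AN$, where the large constant $A$ is chosen in Step 3. Fix $\zeta\in C_c^\infty((-2d,2d))$ with $0\le\zeta\le1$ and $\zeta=1$ near $r$. Put $\varphi(t)=e^{z(t-3d)}\zeta(t)$. Then $\|\varphi\|_{C^4}\to0$ as $N\to\infty$. Choose a constant $R\ge1$ with $\mm(Ry)\ge2d$ for $|y|_\infty\ge1$, and define
\[
\Phi(y):=\varphi(\mm(Ry)),\qquad\Psi(y):=\sum_{l\in\{0,1\}^r}(-1)^{\Sigma l}\Phi(2^ly),
\]
where $2^ly=(2^{l_j}y_j)_j$. Both functions are supported in $\{|y|_\infty\le1\}$. Since $\mm$ is Lipschitz,
\begin{align}\label{eq:psi}
|\Psi(y)|\le C\|\varphi\|_{C^1}\min\{1,|y_1|,\dots,|y_r|\}\le C\|\varphi\|_{C^1}\prod_j\min\{1,|y_j|\}^{2\kappa}.
\end{align}
Hence the function
\[
\psi_k(u):=e^{-\kappa\Sigma u}\int_\TT\Psi(e^u\theta)\theta^{-k}\dd\theta
\]
is supported in $(-\infty,0]^r$ and has $L^1$-norm at most one for large $N$. We regard it as a measure.

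Put $\Theta(a)=\int\Psi(ay)\dd\nu(y)$. By Fubini's theorem,
\begin{align}\label{eq:conv}
\int\psi_k(u+v)\dd\lambda_k(u)=e^{-\kappa\Sigma v}\int_\TT\Theta(e^v\theta)\theta^{-k}\dd\theta.
\end{align}
Both \eqref{eq:data} and \eqref{eq:psi} bound $\Theta$. Their geometric mean, with weights $\kappa/4$ and $1-\kappa/4$, gives
\[
|\Theta(a)|\le C\|\varphi\|_{C^4}\,\delta^{\kappa/4}\prod_j\min\{1,|a_j|\}^{3\kappa/2}\max\{1,|a_j|\}^{\kappa/2}.
\]
So \eqref{eq:conv} has modulus at most $C\|\varphi\|_{C^4}\delta^{\kappa/4}e^{-\kappa|v|_1/2}$. Taking Fourier transforms, $|\widehat\psi_k(t)\widehat\lambda_k(-t)|\le\delta^{\kappa/4}$ for large $N$. Therefore
\begin{align}\label{eq:additive}
D(\psi_k)+D(\lambda_k)\ge\tfrac\kappa4N(\log N)^{2d+2}.
\end{align}

\medskip\noindent\textbf{Step 3 (A moment of the kernel).}
Choose $n_j\in\{2N,2N+1\}$ with $n_j\equiv k_j\pmod2$. Then $q(y):=\theta^{-k}\prod_j|y_j|^{n_j}$ is a $\Gamma$-invariant monomial in the $y_j$ and $\bar y_j$, with $q(\one)=1$. Since $\dist(y,\Gamma)^2=|y|^2+r-2\mm(y)$,
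\begin{align}\label{eq:J}
J:=\int_Y\varphi(\mm(y))e^{-z|y|^2/2}q(y)\dd y=e^{z(r/2-3d)}\int_Y\zeta(\mm(y))e^{-z\dist(y,\Gamma)^2/2}q(y)\dd y.
\end{align}
We claim that $|J|\ge e^{-CN}$.

Fix a small $\rho>0$ such that the $\rho$-neighborhood of $\Gamma$ is tubular and $\zeta\circ\mm=1$ on it. We have $|q(y)|\le e^{3rN\dist(y,\Gamma)}$. So for large $A$, the complement of the tube contributes $O(e^{-z\rho^2/4})$ to the last integral.

Inside the tube, write $y=\gamma(\one+v)$ with $\gamma\in\Gamma$ and $v$ in the normal space to $\Gamma$ at $\one$. Let $d'$ be the dimension of this space. By invariance, the tube contributes
\[
\int_{|v|<\rho}e^{zP(v)}\mathcal J(v)\dd v,\qquad P(v):=-\tfrac12v\cdot v+z^{-1}\log q(\one+v),
\]
where the Jacobian $\mathcal J$ is a polynomial with $\mathcal J(0)>0$. For small $\rho$, the function $N^{-1}\log q(\one+v)$ extends holomorphically to the complex ball of radius $3\rho$, with a bound independent of $N$ and $k$. Thus, for large $A$, we have $P''=-I+O(1/A)$ on the ball of radius $2\rho$. Moreover, $P$ has a critical point $v_*=O(1/A)$, and $|P(v_*)|\le\rho^2/8$.

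Translate the domain of integration by $i\im v_*$. On the boundary that is swept out, $\re P\le-\rho^2/4$. On the translated domain, $\re(P(v)-P(v_*))\le-|v-v_*|^2/4$. Laplace's method now gives, uniformly in $k$,
\[
\int_{|v|<\rho}e^{zP}\mathcal J\dd v=e^{zP(v_*)}\Big(\frac{2\pi}z\Big)^{d'/2}\Big(\frac{\mathcal J(v_*)}{\det(-P''(v_*))^{1/2}}+O(z^{-1/2})\Big)+O(e^{-z\rho^2/4}).
\]
For a fixed large $A$ and for $N\ge N_0$, the first term has modulus at least $cz^{-d'/2}e^{-z\rho^2/8}$, which dominates the errors. This proves the claim.

\medskip\noindent\textbf{Step 4 (The bound $D(\psi_k)\le CN$).}
Let $d_j=\dim_\RR\KK_j$. Substitute $y=Re^u\theta$ in the first integral of \eqref{eq:J}, and use the telescoping identity $\Phi(y)=\sum_{l\in\ZZ_{\ge0}^r}\Psi(2^ly)$, valid when all $y_j\ne0$. This gives $J=\int\psi_kw\dd u$, where
\[
w(u):=e^{\kappa\Sigma u}\sum_{l\in\ZZ_{\ge0}^r}w_0(u-l\log2),\qquad
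w_0(u):=c_Y\prod_j(Re^{u_j})^{n_j+d_j}\exp(-zR^2e^{2u_j}/2),
\]
and $c_Y$ is the constant of polar coordinates.

On $|\im u_j|\le1/2$ we have $\re e^{2u_j}\ge e^{2\re u_j}\cos1$. Also, for $N\le M\le N+4$, Stirling's formula gives
\[
\int_\RR e^{Mu}\exp(-cze^{2u})\dd u=\tfrac12(cz)^{-M/2}\int_0^\infty t^{M/2-1}e^{-t}\dd t\le C^N.
\]
So $e^{-(N-\kappa)\Sigma u}w_0$ has $L^1$-norm at most $C^N$ on each horizontal slice. The $l$-th term of $e^{-N\Sigma u}w$ is a translate of this function times $2^{-(N-\kappa)\Sigma l}$. Hence $w$ is $\ell$-admissible for every sufficiently large constant $\ell$. Take such an $\ell$ with $2^re^{-N\ell}<|J|$, which is possible by Step 3. Lemma~\ref{lem:poisson} then forces $D(\psi_k)\le CN$. By \eqref{eq:additive},
\begin{align}\label{eq:Dlarge}
D(\lambda_k)\ge cN(\log N)^{2d+2}.
\end{align}

\medskip\noindent\textbf{Step 5 (Approximation of $f$).}
Multiply $f(e^u\theta)$ by a smooth cutoff in $u$ with bounded derivatives, equal to one on $[-p\log N,0]^r$ and supported in $[-p\log N-1,1]^r$. Since $|f(y)|\le C\min_j|y_j|$, this changes $f$ by $O(N^{-p})$ on the support of $\nu$. The product has bounded $C^p$-norm in $u$ and the angles.

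For a probability kernel $K$ with $\int|s|^pK(s)\dd s\le CN^{-p}$, consider the Jackson--Stechkin operator \cite[Chapter 7]{DeVoreLorentz}
\[
g\mapsto\sum_{l=1}^p(-1)^{l+1}\binom pl\int g(\cdot+ls)K(s)\dd s.
\]
It has norm at most $2^p$ and changes $g$ by at most $CN^{-p}\|g^{(p)}\|_\infty$. We apply it in each angle with a generalized Jackson kernel of degree at most $N$, and in each $u_j$ with
\[
K(s)=c_N\Big(\frac{\sin Ns}{Ns}\Big)^{2p+2}e^{-Ns^2},\qquad c_N\le CN.
\]
These operators commute with $\Gamma$. So on the support of $\nu$, away from the hyperplanes, $f$ is within $CN^{-p}$ of a sum $\sum_k\theta^kw_k(u)$ over the indices $k$ of Step 1.

Each $w_k$ is the convolution of a bounded function supported in $[-p\log N-1,1]^r$ with a fixed combination of products of dilates of $K$. For $|v|\le1/2$ we have $|K(s+iv)|\le e^{CN-Ns^2}$. Hence $e^{-\kappa\Sigma u}w_k$ is $(C\log N)$-admissible. By \eqref{eq:Dlarge} and Lemma~\ref{lem:poisson}, for large $N$,
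\[
\Big|\int f\dd\nu\Big|\le CN^{-p}+\sum_k\Big|\int e^{-\kappa\Sigma u}w_k\dd\lambda_k\Big|\le CN^{-p}+(2N+1)^r2^re^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
\textbf{Step 1 (Average-pooled plane waves).}
For a signed measure $\mu$ on $B$ with $\|\mu\|\le1$, put
\[
\delta(\mu):=\sup\Big\{\Big|\int(M_a-b)_+\dd\mu\Big|:|a|\le1,\ |b|\le2\Big\}.
\]
Taylor's formula with integral remainder on $[-1,1]$ gives
\begin{align}\label{eq:taylor}
\Big|\int e^{\pm iM_a}\dd\mu\Big|\le C(1+|a|)^2\delta(\mu)\qquad(a\in\calX).
\end{align}

Decompose $\calX=V_0\oplus V_1\oplus\dots\oplus V_r$ into isotypic components, with $V_0$ fixed by $H$. For $j\ge1$, the space $V_j$ is a Hilbert space over $\KK_j\in\{\RR,\CC\}$ on which $H$ acts by a nontrivial character $\chi_j$. Here $\KK_j=\RR$ exactly when $\chi_j$ is real, and no two of the $\chi_j$ are equal or conjugate. Put $\Gamma=\{(\chi_j(h))_j:h\in H\}$. For $y\ne0$, the function $h\mapsto\re\sum_j\chi_j(h)y_j$ is nonzero and has mean zero. So $\mm(y)\ge c|y|$.

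Given $\xi\ne0$, let $\xi_j\in V_j$ be the components of $\xi/|\xi|$. Put $y_0(x)=\iprod{x,\xi_0}$ and $y_j(x)=\iprod{x,\xi_j}_{\KK_j}$. Then
\[
A_\xi(x):=\int_He^{i\iprod{hx,\xi}}\dd h=e^{i|\xi|y_0(x)}f_\xi(y(x)),\qquad f_\xi(y):=\int_\Gamma e^{i|\xi|\re\sum_j\gamma_jy_j}\dd\gamma.
\]
Let $\nu$ be the image of $e^{i|\xi|y_0}\mu$ under $x\mapsto y(x)\in Y$.

For $\alpha\in\RR$ and $a\in Y$, the function $\alpha y_0+\mm(ay)$ is the max filter of $\alpha\xi_0+\sum_j\bar a_j\xi_j$. So for every real $\omega$, the function $|\xi|y_0+\omega\,\mm(ay)$ equals $\pm M_{a'}$ with $|a'|\le|\xi|+|\omega||a|$. Expanding $\varphi$ in a Fourier integral and using \eqref{eq:taylor}, we obtain
\[
\Big|\int\varphi(\mm(ay))\dd\nu\Big|\le C(1+|\xi|)^2\delta(\mu)\,\|\varphi\|_{C^4}(1+|a|)^2.
\]
Let $L\ge1$, and put $\delta_0=cL^{-2}\exp(-N(\log N)^{2d+2})$ with a small constant $c$. Proposition~\ref{prop:stab}, applied to $f_\xi$, shows that
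\begin{align}\label{eq:waves}
\delta(\mu)\le\delta_0,\ \ |\xi|\le L\quad\Longrightarrow\quad\Big|\int A_\xi\dd\mu\Big|\le C(L/N)^p.
\end{align}

\medskip\noindent\textbf{Step 2 (Duality and discretization).}
Let $F\in\lip_H$. Extend it to a Lipschitz function supported in $2B$, convolve with a band-limited Schwartz kernel at scale $1/L$, and average over $H$. This approximates $F$ within $C/L$ on $B$ by $\int_{|\xi|\le L}g(\xi)A_\xi\dd\xi$, where $|g|\le C$.

Take $L$ large and $N=\lceil L^{1+(d+1)/p}\rceil$. By \eqref{eq:waves}, $\delta(\mu)\le\delta_0$ implies $|\int F\dd\mu|\le C/L$. Since $|F|\le1$, every $\mu$ with $\|\mu\|\le1$ satisfies
\[
\Big|\int F\dd\mu\Big|\le C/L+\delta(\mu)/\delta_0.
\]
By the Hahn--Banach theorem, $F$ is within $2C/L$ of a network with $|a_i|\le1$, $|b_i|\le2$ and $\sum_i|c_i|\le1/\delta_0$. Round the parameters $(a_i,b_i)$ to a $(\delta_0/L)$-net. The error remains $O(1/L)$, and the number of filters becomes at most $(CL/\delta_0)^{d+1}\le\exp(CN(\log N)^{2d+2})$. Since $p$ is arbitrary, the assertion follows.
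\end{proof}

\subsection{Theorem~\ref{thm:rate}(b)}
\begin{proof}
Let $\mathcal C$ be a closed chamber. It meets every orbit, and $M_a(x)=\iprod{x,a}$ for $x,a\in\mathcal C$ (see \cite{MixonPacker}). Choose a basis $a_1,\dots,a_d\in\mathcal C$ and put $y_j=\iprod{x,a_j}$.

By Jackson's theorem, $F\in\lip_H$ is within $C/N$ of a polynomial of degree $N$. This polynomial is bounded on a fixed cube around $y=0$, so its coefficients in $y$ have absolute sum at most $C^N$. For a multi-index $\alpha$ of length $k$, the polarization identity reads
\[
y^\alpha=\frac1{k!}\sum_{0\le l\le\alpha}(-1)^{|\alpha-l|}\binom\alpha l\Big\langle x,\sum_jl_ja_j\Big\rangle^k.
\]
The vectors $\sum_jl_ja_j$ lie in $\mathcal C$ and have norm at most $Ck$. Hence on $\mathcal C$, the polynomial is a combination of at most $C^N$ functions $M_a^k$ with $|a|\le1$ and $k\le N$, and its coefficients have absolute sum at most $C^N$. Replace each $t^k$ by its piecewise linear interpolant on $[-1,1]$ with $C_2^N$ equally spaced knots, for a large constant $C_2$. This gives a network with $e^{O(N)}$ filters and error $O(1/N)$ on $B\cap\mathcal C$. By invariance, the bound holds on $B$.
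\end{proof}

\subsection{Theorem~\ref{thm:rate}(c)}\label{sec:proof.lower}
\begin{proof}
\textbf{Step 1 (Restriction to a plane).}
Restrict to the inputs $ux_1+vx_2$ with $u=\rho(3+s+t)$ and $v=\rho(3+s-t)$. Here $(s,t)\in Q:=[-2,2]\times[-1,1]$, and $\rho>0$ is so small that these inputs lie in $B$. By \eqref{eq:aligned} and the nonnegativity of $M_a(x_1)$ and $M_a(x_2)$, every neuron becomes a constant or a multiple of $(s+\lambda t-b)_+$ with $|\lambda|\le1$. So it suffices to show that every function
\[
g(s,t)=(\text{affine})+\sum_{j=1}^nc_j(s+\lambda_jt-b_j)_+,\qquad|\lambda_j|\le1,
\]
satisfies $\eps:=\sup_Q\big|g-|t|\big|\ge c/\log n$. We may assume $\eps\le1$, so that $|g|\le2$ on $Q$.

\medskip\noindent\textbf{Step 2 (Control of the weights in a cone).}
Put $\delta=1/(4n+4)$. Each of $[-2,-1]$ and $[1,2]$ contains an open interval of length $4\delta$ that is free of the $b_j$. Let $s_-,s_+$ be their midpoints, and put
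\[
I:=\{j:s_-<b_j<s_+\},\qquad S(\omega,\tau):=\sum_{j\in I}c_je^{i(\omega b_j+\tau\lambda_j)}.
\]
Take a smooth $\zeta$ supported in $[s_-,s_+]$ and equal to one on $[s_-+\delta,s_+-\delta]$, with $|\zeta^{(l)}|\le Cn^l$ for $l\le2$. For $|t|\le\delta$, integration by parts gives
\[
S(\omega,-\omega t)=\int g(s,t)\,\partial_s^2\big(\zeta(s)e^{i\omega s}\big)\dd s.
\]
Therefore
\begin{align}\label{eq:cone}
|S(\omega,\tau)|\le C(n+|\omega|)^2\qquad\text{if }|\tau|\le\delta|\omega|.
\end{align}

\medskip\noindent\textbf{Step 3 (Control everywhere).}
Fix $(\omega_0,\tau)$, and put $W=(1+|\omega_0|+|\tau|)/\delta$ and $h=1/(2nW)$. Take a smooth probability density $\eta$ supported in $[-1,1]$, and define
\[
k(b):=\sum_{j\in I}c_je^{i\tau\lambda_j}h^{-1}\eta\big((b-b_j)/h\big),\qquad\widehat k(\omega)=\int k(b)e^{i\omega b}\dd b=S(\omega,\tau)\widehat\eta(h\omega).
\]
The support of $k$ has measure at most $1/W$, so $\|k\|_1^2\le\|k\|_2^2/W$. By Plancherel's theorem and \eqref{eq:cone},
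\[
2\pi\|k\|_2^2\le2W\|k\|_1^2+\int_{|\omega|>W}|\widehat k|^2\dd\omega\le2\|k\|_2^2+Ch^{-5}.
\]
Thus $\|k\|_1\le Ch^{-5/2}W^{-1/2}$. Since $|\widehat\eta(h\omega_0)|\ge\cos1$, we get $|S(\omega_0,\tau)|\le Cn^5(1+|\omega_0|+|\tau|)^2$. By Fourier inversion, every smooth $U$ supported in $[-2,2]^2$ satisfies
\begin{align}\label{eq:weights}
\Big|\sum_{j\in I}c_jU(b_j,\lambda_j)\Big|\le Cn^5\|U\|_{C^5}.
\end{align}

\medskip\noindent\textbf{Step 4 (Comparison with polynomials).}
Let $N\ge2$. Convolving $N+4$ smooth probability densities of width of order $1/N$ gives an Ehrenpreis cutoff: a probability density $w$ supported in $(-1/2,1/2)$, with $|w^{(l)}|\le(CN)^{l+1}$ for $l\le N+3$. The function $\bar g(t)=\int g(s,t)w(s)\dd s$ is within $\eps$ of $|t|$, and
\[
\bar g^{(N)}(t)=\sum_{j=1}^nc_j(-\lambda_j)^Nw^{(N-2)}(b_j-\lambda_jt).
\]
For $|t|\le1/2$, only indices with $|b_j|<1$ contribute, and they belong to $I$. Apply \eqref{eq:weights} to $U(b,\lambda)=\zeta_0(\lambda)\lambda^Nw^{(N-2)}(b-\lambda t)$, where $\zeta_0$ is a fixed cutoff supported in $[-2,2]$ and equal to one on $[-1,1]$. This gives $|\bar g^{(N)}(t)|\le n^5(CN)^N$.

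By Taylor's theorem, on a fixed small interval around zero, $\bar g$ is within $n^5e^{-N}$ of a polynomial of degree less than $N$. Bernstein's theorem yields
\[
\eps\ge c/N-n^5e^{-N}.
\]
Taking $N=\lceil C_3\log n\rceil$ with a large constant $C_3$ gives $\eps\ge c/\log n$.
\end{proof}

\end{document}
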